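# A One-Potential Proof of Primal-Dual Convergence of Stochastic Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tiapkin and Gasnikov proved that Stochastic Mirror Descent with inexactly evaluated functional constraints returns, with high probability, a primal-dual pair with a small duality gap. We give a short proof of this theorem. It consists of a one-step estimate for a single potential and one application of the scalar Azuma–Hoeffding inequality. It needs no concentration inequality for vectors and no second run of Mirror Descent. The algorithm and its stepsize are unchanged, while the iteration bound is smaller and no longer contains the Nemirovski constant of the dual space. We also derive the application to mixing average-reward Markov decision processes.

## 1 INTRODUCTION

This paper is about the convex program

$$\min_{x\in Q} f(x)\quad\text{s.t.}\quad g^{(l)}(x)\le 0,\quad l\in[m],\tag{1}$$

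where $Q$ is a compact convex subset of a finite-dimensional normed space $E$. The switching scheme of Polyak (1967) and Nemirovski and Yudin (1983) uses a subgradient of $f$ when the current point is nearly feasible, and a subgradient of a violated constraint otherwise.

Nesterov and Shpirko (2014) showed for conic problems that the steps of the second kind yield Lagrange multipliers. Bayandina et al. (2016, 2018) proved this for general convex programs with exact subgradients, and gave primal guarantees for stochastic subgradients. The main result of Tiapkin and Gasnikov (2022, Theorem 2), cited below as [TG], bounds the duality gap with stochastic subgradients and inexact constraint values.

The difficulty is that the gap compares the iterates with a minimizer of the final Lagrangian, and this point depends on all the noise. The usual approach is to prove a regret bound first and then estimate the supremum of the remaining noise term separately. There are two ways to do the second step.

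- **Vector concentration.** The proof in [TG] combines the Azuma–Hoeffding inequality, the bounded difference inequality and Nemirovski's inequality. The last two concern independent variables, so this route also requires their martingale analogues.
- **Reduction to a scalar martingale.** Nemirovski et al. (2009) run a second, "ghost" Mirror Descent on the noise and use its regret bound; see also Juditsky et al. (2011) and Rakhlin and Sridharan (2017). Bach and Levy (2019, Appendix B) obtain a bound in expectation from smoothness of the conjugate prox-function.

This suggests a question: *can the separate analysis of the supremum be dropped?* It can. We put the maximum over comparison points inside the potential of the algorithm. The randomness of the comparison point then costs one more completed square in the one-step estimate.

Our argument descends from the second approach. The idea of using strong convexity to replace a random comparison point by a predictable one belongs to the works listed there, and their methods would also remove the Nemirovski constant. Penalized maxima of linear models are familiar from dual averaging (Nesterov, 2009). The last step, from linear models to the duality gap, is that of Bayandina et al. (2016, 2018).

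**Markov Decision Process.** In [TG] the theorem is applied to the linear program of a mixing average-reward Markov decision process (AMDP), and the multipliers are rounded to a policy. We include this application. For the rounding we evaluate the Lagrangian at the bias function of the output policy, as Cheng et al. (2020) did with the value function in the discounted case.

**Our contribution.**

- A proof of the primal-dual theorem of [TG], with a smaller bound, in which a single inequality does the work of both the regret bound and the uniform noise bound.
- A short derivation of the AMDP guarantee, with $|\mathcal S|+\log(1/\sigma)$ in place of $|\mathcal S|\log(1/\sigma)$ in the number of iterations.

**Paper organization.** Section 2 states the main theorem and Section 3 treats AMDPs. The whole proof of the main theorem is Section A.1 of the supplementary material.

**Notation.** We write $[m]=\{1,\dots,m\}$ and denote the dual norm on $E^*$ by $\|\cdot\|_*$. The symbols $e_i$, $\mathbf 1$ and $\mathbb I\{\cdot\}$ stand for a basis vector, the all-ones vector and an indicator.

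## 2 PRIMAL-DUAL STOCHASTIC MIRROR DESCENT

We recall the setting and the algorithm of [TG], state the main theorem, and deduce its primal version.

### 2.1 Notation

Problem (1) is assumed feasible. The functions $f,g^{(l)}$ are convex and have subgradients at every point of $Q$. They are accessed as follows.

- **(A1)** We can evaluate functions $g^{(l)}_\delta$ with $|g^{(l)}_\delta-g^{(l)}|\le\delta$ on $Q$.
- **(A2)** Given one of $f,g^{(l)}$ and a point, an oracle returns a random vector. Its mean, conditionally on the past, is a subgradient of that function at that point.
- **(A3)** Every oracle answer $\hat u$ satisfies $\|\hat u\|_*\le M$ almost surely.

The prox-function $d\colon Q\to\mathbb R$ is continuous and 1-strongly convex. It has a continuous selection of subgradients $\nabla d$ on the set $Q^\circ$ where subgradients exist. For $x\in Q^\circ$ and $y\in Q$ put

$$V(x,y)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle\ \ge\ \tfrac12\|y-x\|^2,$$

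$$\operatorname{Mirr}(x,v)=\operatorname*{argmin}_{y\in Q}\{\langle v,y\rangle+V(x,y)\}.$$

Let $x^0=\operatorname{argmin}_Q d$. We normalize $d(x^0)=0$ and set $\overline\Theta_0^2=\max_Q d$.

Let $B$ be a constant such that, almost surely, $|\langle\hat u,x-y\rangle|\le B$ for all oracle answers $\hat u$ and all $x,y\in Q$. This is not an extra assumption. By (4) below, the diameter of $Q$ is at most $2\sqrt2\,\overline\Theta_0$, so one can always take

$$B^2=8\overline\Theta_0^2M^2.\tag{2}$$

### 2.2 Primal-Dual Convergence

For $\lambda\in\mathbb R^m_+$, the dual function and the duality gap are

$$\phi(\lambda)=\min_{y\in Q}\Big\{f(y)+\sum_{l=1}^m\lambda_lg^{(l)}(y)\Big\},\qquad\Delta(x,\lambda)=f(x)-\phi(\lambda).$$

> **Algorithm 1** ([TG]). *Input:* accuracy $\varepsilon>0$, number of steps $N\ge1$, stepsize $\eta=\varepsilon/M^2$.
>
> Start from $x^0$ with $I=J=\emptyset$. For $k=0,\dots,N-1$:
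>
> 1. If $g^{(l)}_\delta(x^k)\le\varepsilon+\delta$ for all $l$, add $k$ to $I$ and draw a stochastic subgradient $\hat u_k$ of $f$ at $x^k$.
> 2. Otherwise add $k$ to $J$, choose $l(k)\in\operatorname{argmax}_l g^{(l)}_\delta(x^k)$ and draw a stochastic subgradient $\hat u_k$ of $g^{(l(k))}$ at $x^k$.
> 3. Set $x^{k+1}=\operatorname{Mirr}(x^k,\eta\hat u_k)$.
>
> *Output:* $\displaystyle\hat x=\frac1{|I|}\sum_{k\in I}x^k$ and $\displaystyle\hat\lambda_l=\frac1{|I|}\sum_{k\in J}\mathbb I\{l(k)=l\}$.

**Theorem 1.** *Let $\varepsilon>0$, $\delta\ge0$, $\sigma\in(0,1)$ and*

$$N\ \ge\ \frac{78\,\overline\Theta_0^2M^2+18\,B^2\log(1/\sigma)}{\varepsilon^2}.\tag{3}$$

*Then, with probability at least $1-\sigma$, the set $I$ is nonempty and*

$$\Delta(\hat x,\hat\lambda)\le\varepsilon,\qquad g^{(l)}(\hat x)\le\varepsilon+2\delta\quad\text{for all }l\in[m].$$

The proof is in Section A.1.

*Remark 1.* Theorem 2 of [TG] asserts the same two inequalities for $\sigma<1/2$, under Slater's condition, when

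$$N\ge\frac{128\,\overline\Theta_0^2M^2\big(17\log(2/\sigma)+2\kappa(E^*)\big)}{\varepsilon^2}.$$

Here $\kappa(E^*)\ge1$ is the constant in Nemirovski's inequality. With the choice (2), our threshold is $\overline\Theta_0^2M^2(78+144\log(1/\sigma))/\varepsilon^2$, which is always smaller. So Theorem 1 contains that result for every norm and every prox-function.

*Remark 2.* The proof uses only $g^{(l(k))}_\delta(x^k)>\varepsilon+\delta$. Any violated constraint may therefore be chosen in step 2.

### 2.3 Primal Problem

Let $x^*$ solve (1). Weak duality gives $f(\hat x)-f(x^*)\le\Delta(\hat x,\hat\lambda)$. Since $78+144L\le280L$ for $L\ge\log2$, we obtain the following.

**Corollary 1.** *Let $\sigma\le1/2$ and $N\ge280\,\overline\Theta_0^2M^2\log(1/\sigma)/\varepsilon^2$. Then, with probability at least $1-\sigma$, we have $f(\hat x)-f(x^*)\le\varepsilon$ and $\max_l g^{(l)}(\hat x)\le\varepsilon+2\delta$.*

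*Remark 1.* Theorem 1 of [TG] states this bound with $d(x^*)$ in place of $\overline\Theta_0^2$. In that form it does not hold.

Take $Q=[-1,1]$, $d(x)=x^2/2$, $M=1$, $\varepsilon=1/20$, $\delta=0$, one constraint $g\equiv-1$, and $f(x)=|x-\varepsilon/10|/4$. Let the oracle add $\pm3/4$ to a subgradient, with independent fair signs. For $\sigma=2^{-18}$ the stated threshold is $1.4\cdot18\log2<18$, so $N=18$ is allowed.

With probability $2^{-17}>\sigma$, the first 17 signs are negative. Then $x^k\ge k\varepsilon/2$ for $k\le17$. Hence $\hat x\ge17\varepsilon/4$ and $f(\hat x)-f(x^*)>\varepsilon$.

## 3 MIXING AMDP

We now apply Theorem 1 to the linear program of an AMDP. Nothing in this section is needed for the proof of Theorem 1.

### 3.1 Markov Decision Process

Let $\mathcal S$ be a finite set of states and let $A_{\rm tot}$ be the number of state-action pairs. A pair $(i,a)$ has a reward $r_{i,a}\in[0,1]$ and a next-state distribution $\mathbf P_{(i,a)}$, from which we can sample.

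A stationary randomized policy $\pi$ induces a transition matrix $\mathbf P^\pi$ and a reward vector $\mathbf r^\pi$. The AMDP is *mixing* if each $\mathbf P^\pi$ has a stationary distribution $\nu^\pi$ and, for some integer $1\le\tau\le t_{\rm mix}$, all rows of $(\mathbf P^\pi)^\tau$ lie within $\ell_1$-distance $1/2$ of $\nu^\pi$. The average reward of $\pi$ is $\bar v^\pi=\langle\nu^\pi,\mathbf r^\pi\rangle$, and $\bar v^*=\sup_\pi\bar v^\pi$.

Following Jin and Sidford (2020) and [TG], we take $Q=[0,1]\times H$ with $H=[-4t_{\rm mix},4t_{\rm mix}]^{\mathcal S}$, and

$$f(\bar v,h)=\bar v,\qquad g^{(i,a)}(\bar v,h)=r_{i,a}-\bar v+\langle\mathbf P_{(i,a)},h\rangle-h_i.$$

The point $(1,0)$ is feasible.

### 3.2 Preprocessing

Let $\widetilde{\mathbf P}_{(i,a)}$ be the empirical distribution of $n$ independent samples from $\mathbf P_{(i,a)}$. Define $g_\delta^{(i,a)}$ by substituting $\widetilde{\mathbf P}$ for $\mathbf P$.

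**Proposition 1.** *If $n\ge32\,t_{\rm mix}^2\big(|\mathcal S|+\log(A_{\rm tot}/\sigma')\big)/\delta^2$, then (A1) holds with probability at least $1-\sigma'$.*

The proof is in Section A.2.

### 3.3 Rounding to Optimal Policy

Given multipliers $\mu\ge0$, define the policy $\pi_{i,a}=\mu_{i,a}/\sum_{a'}\mu_{i,a'}$. At states where the denominator is zero, choose the distribution arbitrarily.

**Proposition 2.** *Suppose that some $x\in Q$ satisfies $\Delta(x,\mu)\le\varepsilon_\Delta$ and $\max_{i,a}g^{(i,a)}(x)\le\varepsilon_g$. Then $\bar v^\pi\ge\bar v^*-\varepsilon_\Delta-\varepsilon_g$.*

The proof is in Section A.3.

### 3.4 Parallel Algorithm

We run Algorithm 1 with $d=\frac12\|\cdot\|_2^2$. The oracle returns $(1,0)$ for $f$. For $g^{(i,a)}$ it returns $(-1,e_s-e_i)$, with a fresh sample $s\sim\mathbf P_{(i,a)}$.

A mirror step is then a gradient step followed by clipping each coordinate to its interval. The pseudocode of Algorithm 2 in [TG] omits the clipping, but it is analyzed there as Algorithm 1 on $Q$. We treat that version.

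**Theorem 2.** *Let $\varepsilon>0$ and $\sigma\in(0,1/2)$. Preprocess with $\delta=\varepsilon/16$ and $\sigma'=\sigma/2$. Run Algorithm 1 with accuracy $\varepsilon/16$ and stepsize $\varepsilon/64$, and round $\hat\lambda$ to a policy $\pi$. There is an absolute constant $C$ such that, for*

$$N\ge C\,\frac{t_{\rm mix}^2\big(|\mathcal S|+\log(1/\sigma)\big)}{\varepsilon^2},$$

*we have $\bar v^\pi\ge\bar v^*-\varepsilon$ with probability at least $1-\sigma$.*

*Remark 1.* Each step changes at most three coordinates. A worker holding one row of $\widetilde{\mathbf P}$ can thus update its constraint value in $O(1)$ operations once these changes are broadcast. This is the parallel implementation of [TG], and the iterations cost $O(A_{\rm tot}N)$ operations in total.

*Proof.* We can take $M=2$, $\overline\Theta_0^2=(1+16t_{\rm mix}^2|\mathcal S|)/2$ and $B=1+16t_{\rm mix}$. Condition on a successful outcome of the preprocessing and apply Theorem 1 with failure probability $\sigma/2$. With overall probability at least $1-\sigma$, Proposition 2 applies with $\varepsilon_\Delta=\varepsilon/16$ and $\varepsilon_g=3\varepsilon/16$. $\square$

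## 4 CONCLUSION

The primal-dual theorem of [TG] rests on two standard facts: the growth of a strongly convex function away from its minimizer, and the Azuma–Hoeffding inequality. The geometry of the space enters only through the prox-function that the algorithm already uses, so no further constant of the dual norm is needed.

We have not changed the method. In particular, the question in [TG] of whether the preprocessing can be avoided is not addressed here.

---

# Supplementary Material

## A MISSING PROOFS

### A.1 Proof of Theorem 1

We first record the two standard facts. The first is the three-point inequality (Chen and Teboulle, 1993), which we prove for completeness.

**Lemma 1.** *Let $\psi-d$ be affine and let $w$ minimize $\psi$ on $Q$. Then $w\in Q^\circ$ and $\psi(y)-\psi(w)\ge V(w,y)$ for all $y\in Q$.*

*Proof.* Write $\psi=d-\langle p,\cdot\rangle+\text{const}$, so that $p$ is a subgradient of $d$ at $w$. The claim is the optimality condition $\langle\nabla d(w)-p,y-w\rangle\ge0$. For $y$ in the relative interior of $Q$ and $t\in(0,1]$, monotonicity of subgradients gives $\langle\nabla d(w+t(y-w))-p,y-w\rangle\ge0$. Let $t\to0$, and extend to all $y$ by density. $\square$

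Taking $\psi=d$ gives

$$d(y)\ge V(x^0,y)\ge\tfrac12\|y-x^0\|^2.\tag{4}$$

**Lemma 2** (Azuma–Hoeffding; see Cesa-Bianchi and Lugosi, 2006, Lemma A.7). *Let $(\mathcal F_k)$ be a filtration, and let $Y_k$ be $\mathcal F_{k+1}$-measurable with $|Y_k|\le B$. For $t>0$,*

$$\Pr\Big[\sum_{k<N}\big(\mathbb E[Y_k\mid\mathcal F_k]-Y_k\big)\ge t\Big]\le\exp\Big(-\frac{t^2}{2NB^2}\Big),$$

*where the right side is read as $0$ if $B=0$.*

*Proof of Theorem 1.* Let $\mathcal F_k$ be the history before $\hat u_k$ is drawn, and let $u_k=\mathbb E[\hat u_k\mid\mathcal F_k]$. Then $\|u_k-\hat u_k\|_*\le2M$. Define

$$F_k(y)=\eta\sum_{j<k}\langle u_j,x^j-y\rangle+V(x^k,y)-13\,d(y).$$

This is an affine function minus $12d$. Its maximizer $z^k$ on $Q$ is unique and depends continuously on the affine part, so it is $\mathcal F_k$-measurable. Our potential is $F_k(z^k)$. By (4), $F_0(z^0)\le0$.

**One step.** Fix $y\in Q$ and put

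$$a=\|x^{k+1}-x^k\|,\qquad b=\|y-z^k\|,\qquad\gamma_k=\langle u_k-\hat u_k,\,x^k-z^k\rangle.$$

Apply Lemma 1 to $-F_k/12$ and to $\eta\langle\hat u_k,\cdot\rangle+V(x^k,\cdot)$. Since $V(z^k,y)\ge b^2/2$ and $V(x^k,x^{k+1})\ge a^2/2$, we get

$$F_k(y)-F_k(z^k)\le-6b^2,\qquad V(x^{k+1},y)-V(x^k,y)\le\eta\langle\hat u_k,y-x^{k+1}\rangle-\tfrac12a^2.$$

Add these inequalities, and add $\eta\langle u_k,x^k-y\rangle$ to both sides:

$$
\begin{aligned}
F_{k+1}(y)-F_k(z^k)
&\le\eta\langle u_k-\hat u_k,x^k-y\rangle+\eta\langle\hat u_k,x^k-x^{k+1}\rangle-\tfrac12a^2-6b^2\\
&\le\eta\gamma_k+\big(2\eta Mb-6b^2\big)+\big(\eta Ma-\tfrac12a^2\big)\\
&\le\eta\gamma_k+\tfrac16\eta^2M^2+\tfrac12\eta^2M^2\ =\ \eta\big(\gamma_k+\tfrac23\varepsilon\big).
\end{aligned}\tag{5}
$$

**Summation.** Take $y=z^{k+1}$ in (5) and sum over $k$. This gives $\max_QF_N\le\eta\big(\sum_{k<N}\gamma_k+\frac23N\varepsilon\big)$.

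Apply Lemma 2 with $Y_k=\langle\hat u_k,x^k-z^k\rangle$ and $t=N\varepsilon/6+3B^2\log(1/\sigma)/\varepsilon$. By the AM–GM inequality, $t^2\ge2NB^2\log(1/\sigma)$. So $\sum_{k<N}\gamma_k<t$ with probability at least $1-\sigma$. On this event, $V\ge0$ and (3) give

$$\sum_{k<N}\langle u_k,x^k-y\rangle<\frac{13\,\overline\Theta_0^2M^2+3B^2\log(1/\sigma)}{\varepsilon}+\frac56N\varepsilon\le N\varepsilon\qquad\text{for all }y\in Q.\tag{6}$$

**The gap.** By (A2), the $k$-th term in (6) is at least $f(x^k)-f(y)$ for $k\in I$. For $k\in J$ it is at least $g^{(l(k))}(x^k)-g^{(l(k))}(y)$, and $g^{(l(k))}(x^k)>\varepsilon$ by (A1). Hence

$$\sum_{k\in I}\big(f(x^k)-f(y)\big)-\sum_{k\in J}g^{(l(k))}(y)<|I|\,\varepsilon\qquad\text{for all }y\in Q.$$

A feasible $y$ shows that $I\ne\emptyset$. Dividing by $|I|$ and using convexity of $f$, we obtain

$$f(\hat x)-\Big(f(y)+\sum_l\hat\lambda_lg^{(l)}(y)\Big)<\varepsilon\qquad\text{for all }y\in Q,$$

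so $\Delta(\hat x,\hat\lambda)\le\varepsilon$. Finally, $g^{(l)}(x^k)\le\varepsilon+2\delta$ for every $k\in I$ by (A1), and convexity gives the same bound at $\hat x$. $\square$

### A.2 Proof of Proposition 1

The error $\langle\widetilde{\mathbf P}_{(i,a)}-\mathbf P_{(i,a)},h\rangle$ is linear in $h$, and $H=-H$. It therefore suffices to bound it from above at the $2^{|\mathcal S|}$ vertices of $H$.

At a fixed vertex, the error is a centered average of $n$ independent variables with values $\pm4t_{\rm mix}$. By Lemma 2, it exceeds $\delta$ with probability at most $\exp(-n\delta^2/(32t_{\rm mix}^2))\le e^{-|\mathcal S|}\sigma'/A_{\rm tot}$. Take a union bound over vertices and state-action pairs. $\square$

### A.3 Proof of Proposition 2

We first check the known bound on the bias function (cf. Jin and Sidford, 2020). Write $\operatorname{osc}w=\max_iw_i-\min_iw_i$. A stochastic matrix does not increase $\operatorname{osc}$. The matrix $(\mathbf P^\pi)^\tau$ reduces it by a factor of at least 2, because any two of its rows are within $\ell_1$-distance 1.

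The number $\bar v^\pi$ is the $\nu^\pi$-average of the entries of $(\mathbf P^\pi)^t\mathbf r^\pi$. Hence $\|(\mathbf P^\pi)^t\mathbf r^\pi-\bar v^\pi\mathbf 1\|_\infty\le2^{-\lfloor t/\tau\rfloor}$, and the vector

$$h^\pi=\sum_{t\ge0}\big((\mathbf P^\pi)^t\mathbf r^\pi-\bar v^\pi\mathbf 1\big)$$

satisfies $\|h^\pi\|_\infty\le2t_{\rm mix}$ and $\mathbf r^\pi-\bar v^\pi\mathbf 1+\mathbf P^\pi h^\pi-h^\pi=0$.

Thus $y=(\bar v^\pi,h^\pi)$ lies in $Q$, and $\sum_a\pi_{i,a}g^{(i,a)}(y)=0$ for every state $i$. Since $\mu_{i,\cdot}$ is a multiple of $\pi_{i,\cdot}$, the constraint terms of the Lagrangian sum to zero at $y$. Therefore $\phi(\mu)\le\bar v^\pi$.

Now write $x=(\bar v,h)$. For any policy $\pi'$, average the inequalities $g^{(i,a)}(x)\le\varepsilon_g$ with weights $\nu^{\pi'}_i\pi'_{i,a}$. The terms containing $h$ cancel by stationarity, leaving $\bar v^{\pi'}\le\bar v+\varepsilon_g$. Consequently

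$$\bar v^*\le\bar v+\varepsilon_g\le\phi(\mu)+\varepsilon_\Delta+\varepsilon_g\le\bar v^\pi+\varepsilon_\Delta+\varepsilon_g.\qquad\square$$
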